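# The Price of Privatizing the Bayesian Bootstrap Is Its Own Sampling Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A private generative bootstrap is released once and then sampled without limit, for many decision rules at a time. We determine how accurate such a release can be. Fix a privacy budget and an arbitrary class of statistics on a finite record space. We show that three errors agree, up to factors polylogarithmic in the sample size and logarithmic in the size of the record space. The first is the smallest Wasserstein error of a private release of the entire Bayesian-bootstrap posterior. The second is the smallest error of a private release of the point estimates alone. The third is the error that the non-private Bayesian bootstrap already makes in estimating the sampling distribution. All three are governed by the combinatorial discrepancy of the class. The optimal rate is attained under pure differential privacy by one synthetic database, on which the analyst runs the ordinary Bayesian bootstrap. The bounds are non-asymptotic and require no smoothness, convexity or Gaussian limit. The mechanism is not computationally efficient.

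## 1 Introduction

A statistical report under differential privacy (DP) should say how uncertain its answers are. The Bayesian bootstrap (Rubin, 1981) does this without a likelihood, and one posterior serves every decision rule at once. But a posterior is a much richer object than a list of estimates, so one might expect it to be much more expensive to privatize. This paper determines that expense.

Existing private bootstraps concern a finite-dimensional target. They privatize individual replicates (Wang et al., 2025; Dette and Graw, 2025), aggregate small bootstraps (Chadha et al., 2024), or perturb a resampling quantile (Pandey et al., 2026). Private query release handles large classes of statistics (Blum et al., 2013; Fitzsimons, 2026; Ding et al., 2026), and its error is known to be related to discrepancy (Muthukrishnan and Nikolov, 2012; Nikolov et al., 2016). Those guarantees concern only the center of the posterior.

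Sohn and Ročková (2026) set a more ambitious goal: a private generator that supplies unlimited posterior draws for a whole family of decision rules. They assign Dirichlet weights to $S$ blocks of records and train the generator with noisy gradients. For one fixed contrast of a smooth convex problem, they bound the Wasserstein distance between the blocked and ordinary posteriors by order $(nS)^{-1/2}$. For fixed $S$ this is the order of the posterior's own width, and the training error comes in addition. Their work leaves open how accurate a private generator can be, and how the answer depends on the family.

A natural benchmark is the error of the bootstrap itself. In Wasserstein distance this is a question of strong approximation. It has been studied for distribution functions (Komlós et al., 1975; Lo, 1987), geometric classes (Beck, 1985; Massart, 1989) and classes of bounded entropy (Berthet and Mason, 2006). We show that, for every class, this benchmark is also the price of privacy up to logarithmic factors. To our knowledge, this is the first characterization of the cost of private uncertainty quantification over a general class.

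The paper makes three contributions. Section 2 states the equivalence and gives rates for distribution functions, VC classes and quantile-regression scores. Section 3 constructs a private mechanism for a broad family of nonlinear distances between databases. Section 4 shows that two such distances control the whole posterior. Proofs are in the Supplementary Material (SM).

## 2 Private Synthetic Bayesian Bootstrap

### 2.1 Differential Privacy

Records lie in a finite set $\mathcal X$ with $N\ge2$ points, so a record takes $\log_2N$ bits. We identify a database with its count vector $x=\sum_i\delta_{x_i}\in\mathbb N^{\mathcal X}$, where $0\in\mathbb N$, and write $|x|$ for its size. The private database has size $n\ge2$. The number of records in which two databases of equal size differ is $h(x,y)=\|x-y\|_1/2$.

**Definition 2.1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(x)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(y)\in E)+\delta$ for all events $E$ and all databases $x,y$ that differ in one record. It is $\epsilon$-DP if this holds with $\delta=0$.

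Post-processing preserves privacy, and budgets add under adaptive composition (Dwork and Roth, 2014). We also use the exponential mechanism: if scores $s(v)$ change by at most one between neighboring databases, then sampling $v$ with probability proportional to $e^{-\epsilon s(v)/2}$ is $\epsilon$-DP (McSherry and Talwar, 2007).

### 2.2 The Bayesian Bootstrap over a Class of Statistics

Let $\mathcal F$ be any uniformly bounded class of functions on $\mathcal X$, such as the losses or scores of a family of decision rules. For a signed measure $\nu$, put
$$\|\nu\|=\sup_{f\in\mathcal F}\Big|\int f\,d\nu\Big|.$$
Let $W_1$ be the 1-Wasserstein distance for this seminorm. When applied to random elements, it refers to their laws.

Fix a point $o\in\mathcal X$ and replace each $f$ by $f-f(o)$. This changes no distance between measures of equal mass. Put $\Delta=\max_s\|\delta_s\|$, and assume $\Delta>0$ to avoid trivialities.

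The Bayesian-bootstrap posterior $\Pi_x$ is the law of $Q_x=\sum_iw_i\delta_{x_i}$, where $w\sim\mathrm{Dirichlet}(\mathbf 1_n)$. Its centered version $\Pi_x^\circ$ is the law of $Q_x-x/n$. With $X$ denoting $n$ i.i.d. records from $P$, define
$$
\begin{aligned}
\mathsf{Post}_n(\epsilon)&=\inf_{\widehat\Pi\ \epsilon\text{-DP}}\ \max_{|x|=n}\ \mathbb E\,W_1\big(\widehat\Pi(x),\Pi_x\big),\\
\mathsf{Ans}_n&=\inf_{\mathcal M\ (1,1/2)\text{-DP}}\ \sup_P\ \mathbb E\,\|\mathcal M(X)-X/n\|,\\
\mathsf{Boot}_n&=\sup_P\ \mathbb E\,W_1\big(\Pi_X^\circ,\ \mathrm{Law}(X/n-P)\big).
\end{aligned}
$$
In the first line the mechanism releases a probability law, that is, a generator. The distance is computed conditionally on that release, so it describes what an analyst sees after arbitrarily many draws. The second line asks only for point estimates, under a deliberately weak privacy requirement. The third involves no privacy.

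The common benchmark is the discrepancy
$$
D_n=\max_{k\le n}\ \max_{s_1,\dots,s_k\in\mathcal X}\ \min_{\sigma\in\{\pm1\}^k}\Big\|\sum_{i=1}^k\sigma_i\delta_{s_i}\Big\|\ \ge\ \Delta .
$$
Throughout, $\ell=\log(en)$. The constants $c,C$ and those hidden in $\lesssim$ are universal.

### 2.3 Certified Privacy and Optimal Accuracy

**Theorem 2.1.** *Let $\epsilon\in(0,1]$ and $K=\log(Nn)/\epsilon$.*

*(i) There is an $\epsilon$-DP mechanism returning a database $Y$ of size $n$ such that, for every input $x$,*
$$
\mathbb E\,W_1(\Pi_Y,\Pi_x)\lesssim \ell^9K\,\frac{D_n}{n},\qquad
\mathbb E\,W_1(\Pi^\circ_Y,\Pi^\circ_x)\lesssim \ell^9\sqrt K\,\frac{D_n}{n}.
$$

*(ii) The non-private bootstrap satisfies*
$$\frac{D_n}{n\ell^2}\ \lesssim\ \mathsf{Boot}_n\ \lesssim\ \ell^6\log(Nn)\,\frac{D_n}{n}.$$

*(iii) Private point estimates satisfy $\mathsf{Ans}_n\gtrsim D_n/(n\ell^2)$.*

Eliminating $D_n$ gives the equivalence.

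**Corollary 2.1.** *For every class $\mathcal F$,*
$$
\mathsf{Ans}_n\le\mathsf{Post}_n(\epsilon)\lesssim\ell^{11}K\min\{\mathsf{Ans}_n,\mathsf{Boot}_n\},\qquad
\mathsf{Boot}_n\lesssim\ell^8\log(Nn)\,\mathsf{Ans}_n .
$$
*Moreover, when $Y$ is computed from $X$,*
$$\sup_P\mathbb E\,W_1\big(\Pi_Y^\circ,\ \mathrm{Law}(Y/n-P)\big)\lesssim\ell^{11}K\,\mathsf{Boot}_n .$$

Up to the displayed factors, releasing all the uncertainty therefore costs no more than releasing the answers. The last bound concerns an analyst who treats $Y$ as real data. That analyst's bootstrap estimates the sampling law of the private estimator, privacy noise included, at the non-private rate up to the same factors.

**Remark 2.1.** A factor of order $\log N/\epsilon$ is unavoidable in the first bound of (i). The indicators of the points $s\ne o$ have $D_n=1$. The $N-1$ databases $k\delta_s+(n-k)\delta_o$ differ pairwise in $k$ records, so an $\epsilon$-DP mechanism identifies a uniform $s$ with probability at most $e^{\epsilon k}/(N-1)$. Its worst-case error is thus at least $k/(4n)$ whenever $k\le\min\{n,\ \epsilon^{-1}\log\frac{N-1}2\}$.

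### 2.4 Joint Inference across Decision Rules

Let $\theta_\tau(Q)$ minimize $\int l_\tau(\theta,s)\,dQ(s)$ over a compact convex set. Suppose the losses are $\alpha$-strongly convex in $\theta$ with uniformly bounded gradients. Take $\mathcal F$ to consist of all $c^\top\nabla l_\tau(\theta,\cdot)$ with $\|c\|_2=1$. The first-order conditions give
$$\sup_\tau\|\theta_\tau(Q)-\theta_\tau(Q')\|_2\le\|Q-Q'\|/\alpha .$$
Theorem 2.1(i) then controls the joint posterior of the whole path $\tau\mapsto\theta_\tau$.

The theorem also covers discontinuous statistics. In the following table, $\epsilon$ and the dimensions are fixed, $\mathcal X$ is a regular grid with between $n$ and $n^{O(1)}$ points, and logarithmic factors are omitted.

| Class $\mathcal F$ | Common order of the three errors | Discrepancy bound |
|---|---|---|
| Distribution function on $\mathbb R^d$ | $n^{-1}$ | Nikolov (2017) |
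| Half-spaces in $\mathbb R^d$, $d\ge2$ | $n^{-1/2-1/(2d)}$ | Alexander (1990); Matoušek (1995) |
| Sets of VC dimension $V\ge2$ | at most $n^{-1/2-1/(2V)}$ | Matoušek (1995) |
| Quantile-regression scores at all levels, with an intercept and $p\ge1$ bounded covariates | at most $n^{-1/2-1/(2p+2)}$ | SM S1.7 |

In each case the privacy error is polynomially smaller than the posterior scale $n^{-1/2}$.

## 3 Convergence Analysis

A posterior mean is linear in the data, so a mechanism can correct it by adding and subtracting records. The spread of a posterior behaves like the square root of a covariance. Adding the same records to two databases brings their spreads closer, but removing common records can expose a large difference. We therefore work with a pseudometric $d$ on $\mathbb N^{\mathcal X}$ that need not be translation invariant.

- **(A1)** $d(x+z,y+z)\le d(x,y)$ for all $x,y,z$.
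- **(A2)** $d(Mx,My)\ge\sqrt M\,d(x,y)$ for all $x,y$ and all integers $M\ge1$.
- **(A3)** There are public constants $a>0$ and $L\in\mathbb N$ such that every $x$ with $|x|\le n$ has some $z\in\mathbb N^{\mathcal X}$ with $|z|\le|x|/L$ and $d(x,Lz)\le a$.

The mechanism maintains a public ball, with center $u$ and radius $r$, that contains the private database with high probability.

**Algorithm 1.** Set $J=4\lceil\log_2n\rceil+4$, $\epsilon_0=\epsilon/J^2$, $u=n\delta_o$ and $r=2na$. Perform the following round $J$ times and return $u$.

1. Let $\mathcal D=\{y:|y|=n,\ d(y,u)\le r\}$. Call $p-q$ a *move* if $p,q\in\mathbb N^{\mathcal X}$ are both within distance $r+a$ of $u$ and $d(p,q)\le a$. Let $\mathcal S_i$ be the set of sums of $i$ moves. Set $v=u$ and $j=0$.
2. While $k=n2^{-j}$ is at least $L$, do the following. Form the candidates $v'=v+L(z-z')$, where $z,z'\in\mathbb N^{\mathcal X}$ have size at most $k/L$. Give each candidate the score
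$$s(v')=\min\{h(x,y):y\in\mathcal D,\ y-v'\in\mathcal S_{2j+2}\},$$
or the score $n$ if this set is empty. Replace $v$ by a candidate drawn with probability proportional to $e^{-\epsilon_0s(v')/2}$, and increase $j$ by one.
3. Replace $u$ by the first $y\in\mathcal D$, in a fixed order, with $y-v\in\mathcal S_{2j+2}$, if there is one. Replace $r$ by $r/2+9J^2a$.

**Theorem 3.1.** *Let $\epsilon\le1$, and suppose (A1–3) hold with $L\ge C\ell^2\log(Nn)/\epsilon$ for a sufficiently large $C$. Then Algorithm 1 is $\epsilon$-DP. For every input $x$, its output satisfies $d(x,u)\le19J^2a$ with probability at least $1-1/n$.*

Each pass through Step 2 halves the number of unexplained records. At the end of a round, the estimate is accurate only after a common collection of records has been added to both it and $x$. Assumption (A2) lets us cancel that collection, at the price of half the old radius.

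The ingredients have several precedents. The score is an inverse-sensitivity score (Asi and Duchi, 2020). Compressed databases appear in Blum et al. (2013), compressed differences of databases in Fitzsimons (2026), and shrinking public constraints in Kamath et al. (2019). The cancellation step is a quantitative form of the argument of Rådström (1952).

## 4 Posterior Analysis of the Synthetic Bootstrap

For independent standard normal variables $g_s$, put $G_x=\sum_s\sqrt{x(s)}\,g_s\delta_s$. When $|x|=n$, put $G_x^\circ=G_x-G_x(\mathcal X)\,x/n$. Its covariance is $\sum_i(\delta_{x_i}-x/n)^{\otimes2}$.

Let $\rho(x,y)$ be the 1-Wasserstein distance between $G_x$ and $G_y$ for the seminorm
$$\|\nu\|_+=\|\nu\|+\Delta\,|\nu(\mathcal X)|.$$
Adding an independent $G_z$ to a coupling shows that $\rho$ satisfies (A1). Scaling gives $\rho(Mx,My)=\sqrt M\rho(x,y)$, which is (A2). The distance $\|x-y\|$ satisfies both conditions as well. Together, these two distances control the posterior.

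**Proposition 4.1.** *For databases $x,y$ of size $n$,*
$$W_1(nQ_x-x,\ G_x^\circ)\lesssim\ell^7D_n,\tag{1}$$
$$W_1(G_x^\circ,G_y^\circ)\le\rho(x,y)+\|x-y\|/\sqrt n.\tag{2}$$

Both distances also satisfy (A3).

**Proposition 4.2.** *If $L$ is a power of two, then (A3) holds for $\|x-y\|$ with $a=LD_n$, and for $\rho$ with $a=C\ell^6\sqrt L\,D_n$.*

The mechanism of Theorem 2.1 runs Algorithm 1 once for each distance, and returns a database consistent with both outputs. The proofs of the propositions use a Euclidean factorization that depends on the private records. That factorization is used only in the analysis and is never released.

## 5 Discussion

For every class of statistics, one private database supports unlimited joint Bayesian-bootstrap inference at the optimal rate, up to logarithmic factors. The equivalence also runs in reverse. If the point estimates can be released accurately under privacy, then the non-private bootstrap is accurate.

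The result has three limitations. First, Algorithm 1 searches exponentially large sets, and the logarithmic exponents are not optimized. It is a benchmark for practical generators such as that of Sohn and Ročková (2026). Second, the bounds are separated by the length $\log N$ of a record, which matters for very high-dimensional data. Third, continuous records must be rounded. For uniformly Lipschitz classes on $[0,1]^d$ with $d$ fixed, rounding costs $O(1/n)$ and gives $\log N=O(d\log n)$.

---

# Supplementary Material

## S1 Proof

### S1.1 Common Notation and Lemmas

Below, $g$ denotes a standard Gaussian vector. We use the following result of Dadush et al. (2018).

> Let $u_1,\dots,u_k$ be a basis of a normed space. Suppose every subset of these vectors can be signed so that its sum has norm at most $H$. Then there are a linear map $R_0$ on $\mathbb R^k$ and vectors $c_i^0$ with $\|c_i^0\|_2\le1$, such that $R_0c_i^0=u_i$ and $\mathbb E\|R_0g\|\lesssim H\log^4(ek)$.

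This combines their comparison of hereditary discrepancy with the vector balancing constant, which loses $O(\log k)$, and their factorization theorem, which loses $O(\log^{5/2}k)$.

**Lemma S1.** *Put $\Lambda=C\ell^4D_n$. For every $S\subset\mathcal X$ with $|S|\le2n$, there are $m\le2n+1$, a linear map $R:\mathbb R^m\to\mathbb R^{\mathcal X}$ and vectors $c_s$ with $\|c_s\|_2\le1$, such that $Rc_s=\delta_s$ for $s\in S$ and $\mathbb E\|Rg\|_+\le\Lambda$.*

*Proof.* Apply the cited result to $(\delta_s)_{s\in S}$ with the norm $\|\cdot\|+(D_n/n)\|\cdot\|_1$. Splitting a subset into two parts of size at most $n$ gives $H\le4D_n$. Set $c_s=(c_s^0,1)/\sqrt2$ and
$$R(y,t)=\sqrt2\,\{R_0y-(R_0y)(\mathcal X)\,\delta_o+t\delta_o\}.$$
Then $Rc_s=\delta_s$. Since $\|\delta_o\|=0$, we have $\|R(y,t)\|_+=\sqrt2\,(\|R_0y\|+\Delta|t|)$. ∎

Let $Z$ be a centered Gaussian vector with covariance at most $b^2I$. Completing it to $bg$ by an independent Gaussian and applying Jensen's inequality gives
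$$\mathbb E\|RZ\|_+\le b\Lambda.\tag{S1}$$
The rank-one case gives $\|Ry\|_+\lesssim\Lambda\|y\|_2$ for every vector $y$.

For $x$ supported on $S$, put $C_x=\sum_sx(s)c_sc_s^\top$. Then $G_x$ has the law of $RC_x^{1/2}g$. For $x,y$ supported on $S$, using the same $g$ gives
$$\rho(x,y)\le\Lambda\,\|C_x^{1/2}-C_y^{1/2}\|_{\rm op}.\tag{S2}$$
When $|x|=n$, we can write $G_x^\circ=RZ$ with $\operatorname{Cov}Z\preceq C_x\preceq nI$. Hence $\mathbb E\|G_x^\circ\|\le\sqrt n\,\Lambda$.

**Lemma S2.** *Let $m\le2n+1$. Let $A$ be either a sum of at most $n$ independent $m\times m$ matrices $0\preceq A_i\preceq I$, or a sum $\sum_{i\le n}A_{i\pi(i)}$ with fixed matrices $0\preceq A_{ij}\preceq I$ and a uniform permutation $\pi$. Then*
$$\|A^{1/2}-(\mathbb EA)^{1/2}\|_{\rm op}\lesssim\ell^{3/2}$$
*with probability at least $1-(en)^{-4}$, and also in expectation.*

*Proof.* Write $B=\mathbb EA$ and $E_t=(t+B)^{-1/2}(A-B)(t+B)^{-1/2}$ for $t>0$. After conjugation by $(t+B)^{-1/2}$, each summand of $A$ lies between $0$ and $I/t$, and the mean of the sum is at most $I$. So the centered summands have norm at most $1/t$, and the matrix variance is at most $1/t$.

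The matrix Bernstein inequality (Tropp, 2012) and its version for permutations (Mackey et al., 2014, Corollary 10.3) therefore give
$$\mathbb P(\|E_t\|_{\rm op}>\theta)\le2m\,e^{-\theta^2t/18},\qquad0<\theta\le1.$$
Take a large constant $C_0$ and put $t_0=8C_0\ell$. Apply this bound with $\theta=\sqrt{C_0\ell/t}$ at each point $t=2^jt_0\le n^2$. Since $\|E_t\|_{\rm op}$ is nonincreasing in $t$, with the stated probability we have
$$\|E_t\|_{\rm op}\le\sqrt{2C_0\ell/t}\le\tfrac12\quad\text{for all }t\in[t_0,n^2].$$

Now use the identity
$$A^{1/2}-B^{1/2}=\frac1\pi\int_0^\infty\sqrt t\,\{(t+B)^{-1}-(t+A)^{-1}\}\,dt.$$
The norm of the difference in braces is at most $1/t$ for $t\le t_0$, at most $2\|E_t\|_{\rm op}/t$ on $[t_0,n^2]$, and at most $n/t^2$ for $t\ge n^2$. The three ranges contribute $O(\ell^{1/2})$, $O(\ell^{3/2})$ and $O(1)$. The bound in expectation follows because $\|A^{1/2}-B^{1/2}\|_{\rm op}\le\sqrt n$ always. ∎

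The next lemma uses the martingale-embedding method of Eldan et al. (2020). The operator-norm bound of Lemma S2 makes it work for any seminorm.

**Lemma S3.** *Let $R$ be as in Lemma S1. Let $\xi_1,\dots,\xi_n$ be independent centered vectors in the unit ball of $\mathbb R^m$, and let $Z$ be centered Gaussian with the same covariance as $\sum_i\xi_i$. Then $W_1(R\sum_i\xi_i,\ RZ)\lesssim\ell^2\Lambda$.*

*Proof.* By taking conditional expectations on fine finite partitions and passing to the limit, we may assume that each $\xi_i$ takes finitely many values.

Let $p_t^i$ be independent neutral Wright–Fisher diffusions without mutation, started at the laws of the $\xi_i$ (Ethier and Kurtz, 1986, Chapter 10). Each is a continuous martingale in a simplex, with $d\langle p\rangle_t=(\operatorname{diag}p_t-p_tp_t^\top)\,dt$. Let $a_t^i$ and $A_t^i$ be the mean and covariance of the law $p_t^i$. Then $0\preceq A_t^i\preceq I$ and $d\langle a^i\rangle_t=A_t^i\,dt$. The second moment of $p_t^i$ is a martingale, so $\mathbb EA_t^i=e^{-t}\operatorname{Cov}\xi_i$.

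Put $A_t=\sum_iA_t^i$. On an extension of the probability space, there is a Brownian motion $\beta$ with $\sum_ia_t^i=\int_0^tA_u^{1/2}d\beta_u$. Draw $\xi_i$ from $p_\ell^i$, conditionally independently, and set $Z=\int_0^\infty(\mathbb EA_t)^{1/2}d\beta_t$. Both $(\xi_i)$ and $Z$ have the required laws, and
$$\sum_i\xi_i-Z=\int_0^\ell H_t\,d\beta_t+\sum_i(\xi_i-a_\ell^i)-\int_\ell^\infty(\mathbb EA_t)^{1/2}d\beta_t,$$
where $H_t=A_t^{1/2}-(\mathbb EA_t)^{1/2}$. Each of the last two terms has mean squared Euclidean norm at most $ne^{-\ell}\le1$.

Let $b=C\ell^{3/2}$ be the bound of Lemma S2, and put $H_t'=H_t\mathbf 1\{\|H_t\|_{\rm op}\le b\}$. By Itô's isometry, $\int_0^\ell(H_t-H_t')\,d\beta_t$ has mean squared norm at most $\ell mn(en)^{-4}\lesssim1$. After applying $R$, these three terms contribute $O(\Lambda)$.

Finally, take an independent Brownian motion $\beta'$. By Lévy's characterization,
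$$\int_0^\ell H_t'\,d\beta_t+\int_0^\ell(b^2I-H_t'^2)^{1/2}d\beta_t'\ \sim\ \mathcal N(0,b^2\ell I).$$
The second integral has mean zero given everything except $\beta'$. Jensen's inequality gives $\mathbb E\|R\int_0^\ell H_t'd\beta_t\|\le b\sqrt\ell\,\Lambda$. ∎

The last lemma turns fractional signings into full ones.

**Lemma S4.** *Suppose that for every $T\subset\mathcal X\setminus\{o\}$ with $|T|\le n$, there is a random $v\in[-1,1]^T$ with $\mathbb E\|v\|_1\ge\theta|T|$ and $\mathbb E\|v\|\le a$. Then $D_n\lesssim\ell\theta^{-2}a$.*

*Proof.* Singletons $T$ give $\Delta\le a/\theta$. Repeated points cancel in pairs and $\|\delta_o\|=0$, so it suffices to sign a set $S\subset\mathcal X\setminus\{o\}$ with $|S|\le n$.

Start from $q=(\tfrac12,\dots,\tfrac12)\in(0,1)^S$. In each step, form the groups
$$T_j=\{s:\ 2^{-j-1}<\min(q_s,1-q_s)\le2^{-j}\},\qquad j\ge1.$$
Draw a vector $v^j$ for each nonempty group, and add $\sigma\sum_j2^{-j-2}v^j$ to $q$, where $\sigma$ is an independent random sign. The vector $q$ stays in $(0,1)^S$, and the step has expected seminorm at most $a$.

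Let $\varphi(t)=\sqrt{t(1-t)}$, so that $\varphi''=-1/(4\varphi^3)$. On the segment that a coordinate $s\in T_j$ can reach, $\varphi^2\le2^{1-j}$. Averaging over $\sigma$ therefore decreases $\varphi(q_s)$ by at least $c\,2^{-j/2}(v_s^j)^2$. We also have $\mathbb E\|v^j\|_2^2\ge\theta^2|T_j|$ and $\sum_{s\in T_j}\varphi(q_s)\le2^{-j/2}|T_j|$. Hence each step multiplies $\mathbb E\sum_s\varphi(q_s)$ by at most $1-c\theta^2$.

After $O(\ell\theta^{-2})$ steps, this expectation is at most one. Since $\min(t,1-t)\le\varphi(t)$, rounding $q$ to the nearest $\bar q\in\{0,1\}^S$ costs at most $\Delta$ in expectation. The signs $2\bar q-1$ thus have expected seminorm $O(\ell\theta^{-2}a)$. ∎

### S1.2 Proof of Theorem 3.1

**Privacy.** The input is used only through the scores. Given the earlier outputs, each score is either a constant or the Hamming distance from $x$ to a public set. Every draw is therefore $\epsilon_0$-DP, and there are at most $J^2$ draws.

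**The initial ball.** Assumption (A1) and the triangle inequality give
$$d\Big(\sum_ip_i,\sum_iq_i\Big)\le\sum_id(p_i,q_i).\tag{S3}$$
Since $L\ge2$, (A3) gives $d(\delta_s,0)\le a$ for every $s$. Hence $x$ lies in the initial ball. We now analyze a round that begins with $x\in\mathcal D$.

**Compressing a difference.** The set of moves is symmetric and contains zero. Let $y\in\mathcal D$, let $e\le y$ be a sub-database, and let $z$ be given by (A3) for $e$. By (A1), $d(y,\,y-e+Lz)\le a$, so $e-Lz$ is a move.

Apply this to the positive and negative parts of $y-y'$. For $y,y'\in\mathcal D$ with $h(y,y')\le k$, we obtain
$$y-y'-L(z-z')\in\mathcal S_2\quad\text{for some }z,z'\text{ with }|z|,|z'|\le k/L.\tag{S4}$$

**The inner loop.** We maintain the following invariant: some $y\in\mathcal D$ has $h(x,y)\le k=n2^{-j}$ and $y-v\in\mathcal S_{2j}$. It holds initially with $y=u$.

When it holds, (S4) applied to $x$ and $y$ gives a candidate $v'$ with $x-v'\in\mathcal S_{2j+2}$. This candidate has score zero. There are at most $(N+1)^{2k/L}$ candidates, so the chosen score exceeds $k/2$ with probability at most
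$$(N+1)^{2k/L}e^{-\epsilon_0k/4}\le e^{-\epsilon_0L/8}\le\frac1{nJ^2}.$$
Here we used $k\ge L$ and the lower bound on $L$. If the chosen score is at most $k/2$, the invariant holds for $j+1$.

At exit $k<L$, so $z=z'=0$ in (S4), and $x-v\in\mathcal S_{2j+2}$. Step 3 therefore finds a new center $u'\in\mathcal D$, and $x-u'\in\mathcal S_{4j+4}\subset\mathcal S_J$.

**Cancellation.** Write $x-u'=\sum_{i\le J}(p_i-q_i)$ as a sum of moves, and put $b=\sum_iq_i$. Since $x+b=u'+\sum_ip_i$, (S3) gives $d(x+b,u'+b)\le Ja$. Replacing one copy of $x$ by $u'$ at a time and using (A1), we get
$$d(Mx+b,\ Mu'+b)\le MJa\qquad\text{for every integer }M\ge1.$$
Each $q_i$ is within distance $2r+a$ of both $x$ and $u'$. By (S3), $d(b,Jx)$ and $d(b,Ju')$ are both at most $J(2r+a)$. Assumptions (A1) and (A2) now yield
$$\sqrt M\,d(x,u')\le d\big((M+J)x,\ (M+J)u'\big)\le MJa+2J(2r+a).$$
Taking $M=64J^2$ gives $d(x,u')\le r/2+9J^2a$. Thus $x$ lies in the next ball.

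With probability at least $1-1/n$, no draw fails. The final radius is at most $2^{-J}\cdot2na+18J^2a\le19J^2a$. ∎

### S1.3 Proof of Propositions 4.1 and 4.2

**Proof of (1).** Write $w_i=E_i/\gamma$, where the $E_i$ are independent standard exponentials and $\gamma=\sum_iE_i$ is independent of $w$. Put
$$U=\sum_i(E_i-1)(\delta_{x_i}-x/n)=\gamma\,(Q_x-x/n).$$
Let $\tau=3\ell$ and $\eta_i=E_i\wedge\tau-\mathbb E(E_i\wedge\tau)$. Replacing $E_i-1$ by $\eta_i$ changes $U$ by at most $4ne^{-\tau}\Delta\le\Delta$ in expected seminorm.

Factor the support of $x$ by Lemma S1, and let $\bar c$ be the average of the $c_{x_i}$. Apply Lemma S3 to $\xi_i=\eta_i(c_{x_i}-\bar c)/(2\tau)$. It shows that the truncated sum is within $O(\ell^3\Lambda)$ of $(\operatorname{Var}\eta_1)^{1/2}G_x^\circ$ in $W_1$. We have
$$\operatorname{Var}\eta_1=1-2\tau e^{-\tau}-e^{-2\tau}=1-O(1/n),\qquad \mathbb E\|G_x^\circ\|\le\sqrt n\,\Lambda .$$
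Hence $W_1(U,G_x^\circ)\lesssim\ell^3\Lambda$. Finally, independence gives
$$\mathbb E\|U-(nQ_x-x)\|=\mathbb E|\gamma-n|\cdot\frac{\mathbb E\|U\|}n\le\frac{\mathbb E\|U\|}{\sqrt n}\lesssim\ell^3\Lambda .$$

**Proof of (2).** Couple $G_x$ and $G_y$ optimally, and write
$$G_x^\circ-G_y^\circ=(G_x-G_y)-(G_x-G_y)(\mathcal X)\,\frac yn-G_x(\mathcal X)\,\frac{x-y}n .$$
Now use $\|y/n\|\le\Delta$ and $\mathbb E|G_x(\mathcal X)|\le\sqrt n$. ∎

**Proof of Proposition 4.2.** An optimal signing splits $x$ into two parts. The smaller part $x'$ satisfies $|x'|\le|x|/2$ and $\|x-2x'\|\le D_n$. Repeating this $\log_2L$ times gives total error at most $\sum_{i<\log_2L}2^iD_n\le LD_n$.

For $\rho$, factor the support of $x$ and split its records by independent fair coins. Each part $x'$ has $\mathbb EC_{x'}=C_x/2$. By Lemma S2 and (S2), with positive probability both parts satisfy $\rho(x,2x')\lesssim\ell^{3/2}\Lambda$. Keep the smaller part and repeat. By homogeneity, the total error is at most $C\sum_{i<\log_2L}2^{i/2}\ell^{3/2}\Lambda\lesssim\ell^6\sqrt L\,D_n$. ∎

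### S1.4 Proof of Theorem 2.1(i)

Choose a power of two $L\asymp\ell^2K$ that is large enough for Theorem 3.1 with budget $\epsilon/2$. Run Algorithm 1 with this budget for each of the two distances, obtaining $Y_1$ and $Y_2$. By Proposition 4.2, with probability at least $1-2/n$,
$$\|x-Y_1\|\le r_1:=C\ell^4KD_n,\qquad\rho(x,Y_2)\le r_2:=C\ell^9\sqrt K\,D_n .$$
Let $Y$ be the first database of size $n$, in a fixed order, with $\|Y-Y_1\|\le r_1$ and $\rho(Y,Y_2)\le r_2$. If there is none, let $Y=n\delta_o$. This step is post-processing, so $Y$ is $\epsilon$-DP.

On the displayed event, $x$ itself meets both constraints. Hence $\|x-Y\|\le2r_1$ and $\rho(x,Y)\le2r_2$. Since also $\|x-Y\|\le2nD_n$, taking the geometric mean gives $\|x-Y\|/\sqrt n\lesssim\ell^2\sqrt K\,D_n$. Proposition 4.1 then yields
$$nW_1(\Pi_x^\circ,\Pi_Y^\circ)\le\rho(x,Y)+\frac{\|x-Y\|}{\sqrt n}+C\ell^7D_n\lesssim\ell^9\sqrt K\,D_n .$$
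The uncentered distance exceeds the centered one by at most $\|x-Y\|/n\le2r_1/n$. Off the event, both distances are at most $4\Delta$, which contributes $O(D_n/n)$ to the expectations. ∎

### S1.5 Proof of the Upper Bound in Theorem 2.1(ii)

Let $X=\sum_i\delta_{a_i}$ and $X'=\sum_i\delta_{b_i}$ be independent samples from $P$. Apply Lemma S1 to their joint support. Distances between Gaussian measures indexed by $X$ and $X'$ are computed conditionally on the samples.

**Two samples have nearly the same Gaussian law.** Condition on the unordered pairs $\{a_i,b_i\}$. Then $C_X$ and $C_{X'}$ are each a sum of independent matrices, and they have the same mean. Lemma S2 and (S2) give $\mathbb E\rho(X,X')\lesssim\ell^{3/2}\Lambda$.

Under the same conditioning, $X-X'$ is a Rademacher sum of the vectors $R(c_{a_i}-c_{b_i})$. Its expected seminorm is at most $\sqrt{\pi/2}$ times that of the corresponding Gaussian sum. So (S1) gives
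$$\mathbb E\|X-X'\|\lesssim\sqrt n\,\Lambda.\tag{S5}$$
By (2) and Fubini's theorem, there is a fixed database $x^*$ such that $G^*=G_{x^*}^\circ$ satisfies
$$\mathbb E\,W_1(G_X^\circ,G^*)\lesssim\ell^{3/2}\Lambda.\tag{S6}$$

**One dyadic step.** Put $U_1=X-nP$ and $U_2=X'-nP$. Choosing one record from each pair by a random sign $\sigma_i$ produces another i.i.d. sample from $P$. Hence
$$U=\tfrac12(U_1+U_2)+\tfrac12\sum_i\sigma_i(\delta_{a_i}-\delta_{b_i})$$
has the same law as $U_1$.

Given the records, Lemma S3 replaces the signed sum by a Gaussian with covariance $\sum_i(\delta_{a_i}-\delta_{b_i})^{\otimes2}$, at cost $O(\ell^2\Lambda)$. Given only the count vectors $X$ and $X'$, the pairing is uniformly random. So the permutation case of Lemma S2, together with (S1), replaces this covariance by its conditional mean, at expected cost $O(\ell^{3/2}\Lambda)$. That mean is
$$\frac1n\sum_{i,j}(\delta_{a_i}-\delta_{b_j})^{\otimes2}=\operatorname{Cov}G_X^\circ+\operatorname{Cov}G_{X'}^\circ+\frac{(X-X')^{\otimes2}}n .$$
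By (S5), dropping the last term costs $O(\Lambda)$ in expectation. By (S6), replacing each of the first two terms by $\operatorname{Cov}G^*$ costs $O(\ell^{3/2}\Lambda)$. The resulting conditional law does not depend on the records. Thus, with $G^*$ independent of $(U_1,U_2)$,
$$W_1\Big(U,\ \tfrac12(U_1+U_2)+G^*/\sqrt2\Big)\lesssim\ell^2\Lambda.\tag{S7}$$

**Iteration.** For independent copies $U_i$ of $U$ and an independent $G^*$, put
$$V_j=2^{-j}\sum_{i\le2^j}U_i+\sqrt{1-2^{-j}}\;G^* .$$
Apply (S7) independently to each $U_i$. The weights $2^{-j}$ sum to one, and the new Gaussian terms have total covariance $2^{-j-1}\operatorname{Cov}G^*$. Therefore $W_1(V_j,V_{j+1})\lesssim\ell^2\Lambda$.

Take $j=\lceil\log_2(Nn)\rceil$. Since $\|\nu\|\le\Delta\|\nu\|_1$, the average in $V_j$ has expected seminorm at most $\Delta\sum_s\sqrt{nP(s)2^{-j}}\le\Delta$. Also $2^{-j}\mathbb E\|G^*\|\le\Lambda$, so $W_1(V_j,G^*)\lesssim\Lambda$. Summing over the steps gives
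$$W_1(X-nP,\ G^*)\lesssim\log(Nn)\,\ell^2\Lambda .$$
Together with (1) and (S6), this proves $n\,\mathsf{Boot}_n\lesssim\ell^6\log(Nn)\,D_n$. ∎

### S1.6 Proof of the Lower Bounds and Corollary 2.1

Fix $T\subset\mathcal X\setminus\{o\}$ with $|T|\le n$. Let $P$ give mass $1/n$ to each point of $T$ and the remaining mass to $o$. For $t\in T$, each of the events $X(t)=0$ and $X(t)=1$ has probability at least $1/4$.

For each lower bound, let $e$ be the error to be bounded. We construct a random $v\in\mathbb R^T$ such that, for a universal $c_0>0$,
$$\mathbb E\|v\|\le2ne,\qquad\min_{t\in T}\mathbb P(|v_t|\ge\tfrac12)\ge c_0,\qquad\mathbb P(\|v\|_\infty>C\ell)\le\frac{c_0}2.\tag{S8}$$
The vector $v\,\mathbf 1\{\|v\|_\infty\le C\ell\}/(C\ell)$ then satisfies the hypothesis of Lemma S4 with $\theta\gtrsim1/\ell$ and $a\lesssim ne/\ell$. This gives $D_n\lesssim\ell^2ne$, as required. In both constructions we discard the coordinate $o$, which does not affect the seminorm.

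**The bootstrap.** Here $e=\mathsf{Boot}_n$. For independent samples $X$ and $X'$, the triangle inequality gives $\mathbb EW_1(\Pi_X^\circ,\Pi_{X'}^\circ)\le2e$. Couple the two posteriors optimally, and let
$$v=(nQ_X-X)-(nQ_{X'}-X').$$
Given $X(t)=1$ and $X'(t)=0$, the coordinate $v_t$ has the law of $nw_1-1$. Moreover,
$$\mathbb P(nw_1\le\tfrac12)=1-\big(1-\tfrac1{2n}\big)^{n-1}\ge1-\exp(-1/4).$$
This proves the second part of (S8).

For the third part, write $nQ_X(t)=(n/\gamma)\Gamma_t$, where $\Gamma_t$ is the sum of the exponential weights at $t$. We have $\mathbb E\,2^{X(t)}\le3$, $\mathbb E\exp(\Gamma_t/2)\le3$ and $\mathbb E(n/\gamma)\le2$. Markov's inequality and a union bound over $T$, for both samples, complete the argument.

**Private point estimates.** This is a reconstruction argument in the spirit of Muthukrishnan and Nikolov (2012). Let $\mathcal M$ be $(1,1/2)$-DP with error $e$. Given its output, draw $X'$ from the conditional law of $X$, independently of $X$, and put $v=X-X'$. Then $\mathbb E\|v\|\le2ne$. The third part of (S8) follows from $\mathbb E\,2^{X(t)}\le3$.

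The laws of the sample given $X(t)=0$ and given $X(t)=1$ can be coupled as neighbors, by replacing a uniformly chosen record with $t$. By privacy, the corresponding output laws satisfy $\nu_0(E)\le3\nu_1(E)+1/2$ for all $E$. Hence $\int\min(d\nu_0,d\nu_1)\ge1/6$.

Let $\pi_j$ be the conditional probability of $X(t)=j$ given the output. Then $\mathbb E\min(\pi_0,\pi_1)\ge1/24$, and so
$$\mathbb P(|v_t|\ge1)\ge\mathbb E\,\pi_0\pi_1\ge24^{-2}.$$
This proves (S8) and completes the proof of Theorem 2.1. ∎

**Corollary 2.1.** The means of two laws are within their $W_1$ distance of each other. Reporting the mean of a private generator therefore shows that $\mathsf{Ans}_n\le\mathsf{Post}_n(\epsilon)$. The other comparisons follow by combining the parts of Theorem 2.1.

By the triangle inequality, the last quantity in the corollary is at most
$$\sup_P\big\{\mathbb EW_1(\Pi_Y^\circ,\Pi_X^\circ)+\mathbb E\|X-Y\|/n\big\}+\mathsf{Boot}_n .$$
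Since $\|X-Y\|/n\le W_1(\Pi_X,\Pi_Y)$, parts (i) and (ii) give the claim. ∎

### S1.7 Quantile-Regression Scores

Let a record be $s=(z,y)$, with $z_0=1$ and $|z_j|\le1$ for $1\le j\le p$. The scores are $z_j(\tau-\mathbf 1\{y\le z^\top\theta\})$.

Given at most $n$ records $s_i$, apply Lemma S1 to the class of half-spaces in $\mathbb R^{p+1}$. For fixed $p$, Matoušek (1995) gives $\Lambda=O(\ell^4n^{1/2-1/(2p+2)})$. The vectors $(z_j(s_i)c_{s_i})_{0\le j\le p}$ have Euclidean norm at most $\sqrt{p+1}$.

By Banaszczyk (1998), vectors in the Euclidean unit ball can be signed so that any given seminorm of their sum is at most a universal constant times its standard Gaussian mean. Apply this to the seminorm $(u_j)_j\mapsto\sum_j\|Ru_j\|_+$. We obtain signs with
$$\sum_{j=0}^p\Big\|\sum_i\sigma_iz_j(s_i)\delta_{s_i}\Big\|_+\lesssim(p+1)^{3/2}\Lambda .$$
Up to a constant, the left side bounds the signed sum of every score, including after its value at $o$ is subtracted. Hence the score class has $D_n=O(\ell^4n^{1/2-1/(2p+2)})$, which gives the last row of the table in Section 2.4. ∎
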